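# The Best and the Worst Shapes for Ridgelets and Shallow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does the shape of a set matter when its indicator is approximated by ridge functions? Candès computed the ridgelet rates of the ball and the square, and noticed that ridgelets tie with wavelets on the ball. We find all the exponents that occur for domains in $\mathbb R^d$ with $C^\beta$ boundary, $1<\beta\le2$, the error being measured in $L_2$ on a surrounding ball. For tails of ridgelet coefficients, and for one-hidden-layer Heaviside or ReLU networks with unrestricted weights, the exponents fill exactly the interval
$$\Big[\max\Big(\frac1{2d},\frac{\beta}{4(d-1)}\Big),\ \frac1\beta-\frac12+\frac1{2(d-1)}\Big].$$
The right endpoint cannot be exceeded even by arbitrary ridge functions. The left endpoint shows that the tie with wavelets can fail for every $\beta<2$. Among convex bodies, the ball has the smallest exponent and the cross-polytope (in the plane, the square) has the largest.

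## §1. Introduction

### 1.1 Two examples

In his survey [5], Candès tests ridgelet analysis on two sets. Keeping $n$ terms gives the error $n^{-1/(2(d-1))}$ for the indicator of a ball in $\mathbb R^d$, and $n^{-1}$ for the indicator of a square [5, §7.2]. He also points out that the first rate is the one obtained with wavelets [5, §10.1].

These examples raise three questions. Can another shape, or another choice of ridge functions, improve on the square? Can a shape be harder than the ball? And how general is the agreement with wavelets?

### 1.2 Three measures of error

Throughout, $d\ge2$, $\nu=d-1$, and $D$ is the open unit ball of $\mathbb R^d$. As in [5, Theorem 5.1], the target $f$ is real and supported in $D$, and errors are measured in $L_2(2D)$.

- $\rho_n(f)$ is the distance from $f$ to the sums of $n$ arbitrary ridge functions $g_i(u_i\cdot x)\in L_2(2D)$.
- $d_n(f,\sigma)$ is the distance from $f$ to the networks $\sum_{i\le n}c_i\,\sigma(w_i\cdot x-t_i)$, with no bound on any parameter. The activation is either sigmoidal (bounded and measurable, with limits 0 and 1) or $\sigma_k(t)=t_+^k$, $k=0,1,\dots$. Thus $\sigma_0$ is the Heaviside function and $\sigma_1$ is the ReLU.
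- $e_n(f)$ is the $\ell_2$ norm of the ridgelet coefficients of $f$ after the $n$ largest are removed. The ridgelet system is specified in Section 2.

Clearly $\rho_n\le d_n$. The *exponent* of a set $E$, for one of these measures, is the supremum of the $r$ for which the error of $1_E$ is $O(n^{-r})$.

A *$C^\beta$ domain*, $1<\beta\le2$, is a nonempty open set with closure in $D$ which, near each boundary point and in suitable orthonormal coordinates, is the region below a graph whose gradient is Hölder of order $\beta-1$. The value $\beta=1$ will mean that the graphs are Lipschitz. Convex bodies are taken open, with closure in $D$.

### 1.3 Earlier work

The general upper bound comes from smoothness. Shallow networks approximate Sobolev functions of order $s$ at the rate $n^{-s/d}$, for a range of $s$ (Petrushev [14]). The indicator of a Lipschitz domain has half a derivative in the Besov sense, so its exponent is at least $1/(2d)$. This argument makes no further use of the boundary.

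For arbitrary ridge functions, Oskolkov [12] in the plane, and Konovalov, Leviatan and Maiorov [11] in higher dimensions, obtained lower bounds for radial targets by comparison with polynomial approximation. The depth separation results of Eldan and Shamir [9] and Safran and Shamir [15] treat radial functions and balls, with emphasis on the growth in $d$. Schäfer [16] proved lower bounds for curved edges in planar $\alpha$-curvelet frames. For the ridgelet-like member of that family they give the exponent $1/2$ of the disk. Siegel and Xu [17] found sharp rates on variation spaces under coefficient bounds. Yang and Shi [19] relate constrained ReLU approximation to the caps of a convex body, but there the body is the domain of approximation rather than the target.

For deep networks the rate is known. Petersen and Voigtlaender [13] approximate sets with $C^\beta$ boundary to accuracy $\epsilon$ with $O(\epsilon^{-2\nu/\beta})$ weights. To our knowledge, the corresponding order for one hidden layer, or for ridgelets, had not been determined.

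### 1.4 Our result

Put
$$r_-(\beta)=\max\Big(\frac1{2d},\frac\beta{4\nu}\Big),\qquad r_+(\beta)=\frac1\beta-\frac12+\frac1{2\nu},\qquad \beta_c=2-\frac2d .$$
The two branches of $r_-$ meet at $\beta_c$, and $r_-(2)=r_+(2)=1/(2\nu)$.

**Theorem 1.1.** *Measure the error by $e_n$, or by $d_n(\cdot,\sigma_k)$ for a fixed $k\ge0$.*

- *For $1<\beta\le2$, the exponents of $C^\beta$ domains form exactly the interval $[r_-(\beta),r_+(\beta)]$.*
- *The exponents of convex bodies form exactly the interval $[1/(2\nu),\,d/(2\nu)]$.*

The two examples of [5] are therefore the extreme cases among planar convex bodies. Wavelets give the rate $n^{-1/(2\nu)}$ on every Lipschitz domain, and ridgelets can fall behind them by a power of $n$ as soon as $\beta<2$.

The later theorems give orders as well as exponents. In particular, for $\beta_c<\beta\le2$, the worst-case number of ReLU neurons needed for accuracy $\epsilon$, over the bounded family of $C^\beta$ domains in Section 6, is of order $\epsilon^{-4\nu/\beta}$. This is the square of the number of weights in [13].

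We write $x=(y,z)\in\mathbb R^\nu\times\mathbb R$, $\|\cdot\|$ for the $L_2$ norm, $du$ for the uniform probability on $\mathbf S^{d-1}$, and $Rf(u,t)$ for the Radon transform. Constants $c,C>0$ never depend on $n$ or on a scale parameter.

## §2. Ridgelets and Networks

### 2.1 The ridgelet system

We use ridgelets of the kind introduced in [3]. Let $\psi$ be real and even, with $\hat\psi$ smooth and supported in $1/2\le|\lambda|\le2$, and with $\sum_{j\in\mathbb Z}\hat\psi(2^{-j}\lambda)^2=1$ for $\lambda\ne0$. For $j\ge0$, let $U_j\subset\mathbf S^{d-1}$ be a $c2^{-j}$-separated set carrying a cubature formula, with positive weights $O(2^{-j\nu})$, which is exact up to degree $100\cdot2^j$. Such sets exist [6, Chapter 6]. Put
$$\psi_R(x)=2^{j/2}\psi(2^ju\cdot x-l),\qquad \alpha_R(f)=\langle f,\psi_R\rangle,\qquad R=(j,u,l),\ u\in U_j,\ l\in\mathbb Z.$$
We omit the coarse-scale ridgelets, whose coefficients decay faster than any power for compactly supported $f$.

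Let $\mu$ be the sum, over $j$ and $u\in U_j$, of arclength on $\{\lambda u:2^{j-1}\le|\lambda|\le2^{j+1}\}$. By separation,
$$\mu(B)\le C\quad\text{for every unit ball }B. \tag{2.1}$$
If $f$ is supported in $2\overline D$, then $\hat f$ is reproduced by convolution with a fixed Schwartz function. Cauchy–Schwarz and (2.1) give $\int|\hat f|^2d\mu\le C\|f\|^2$, and likewise for the derivatives of $f$. Parseval's identity in $l$ then yields
$$\sum_R|\alpha_R(f)|^2\le C\|f\|^2,\qquad \sum_R4^j|\alpha_R(f)|^2\le C\|\nabla f\|^2. \tag{2.2}$$

### 2.2 From ridgelets to networks

The next lemma uses standard ideas and is proved in the Appendix.

**Lemma 2.1.** *Let $f\in L_2(D)$. For every $s>0$,*
$$\rho_{2n}(f)\le Ce_n(f)+C_sn^{-s}\|f\|. \tag{2.3}$$
*If $\|f\|\le B$ and $e_n(f)\le Bn^{-r}$ for all $n$, where $r>0$, and if $\max(r,1/2)<s<1$, then*
$$d_n(f,\sigma)\le Ce_m(f)+CBn^{-s}m^{s-r},\qquad 1\le m\le n. \tag{2.4}$$

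With $m=n$, (2.4) transfers upper bounds from ridgelets to networks. With $m=\lfloor\epsilon n\rfloor$ and $\epsilon$ small, it turns a matching lower bound $d_n\ge cn^{-r}$, at any large $n$, into $e_m\ge c'm^{-r}$. We may therefore prove upper bounds for $e_n$ and lower bounds for $d_n$ or $\rho_n$.

## §3. Upper Bounds

**Theorem 3.1.** *If $E$ is a $C^\beta$ domain, $1<\beta\le2$, then $e_n(1_E)\le Cn^{-r_-(\beta)}$. If $E$ is a convex body, then $e_n(1_E)\le Cn^{-1/(2\nu)}$. The same bounds hold for $d_n(1_E,\sigma)$. The constants depend on $E$ only through the boundary charts and the Hölder or Lipschitz norms of the graphs.*

### 3.1 Slivers

As with wedgelets [8], we replace the boundary by flat pieces. We blend the pieces smoothly, so that no corners are created.

Fix $w\in C_0^\infty(D)$. A *sliver with base $Q$ and height $a$* is a function
$$g(y,z)=w(y,z)\,\omega(y)\big(1_{\{z<T'(y)\}}-1_{\{z<T(y)\}}\big).$$
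Here $Q\subset\mathbb R^\nu$ is a box with sides $O(1)$. The function $\omega$ is supported in $Q$, and its derivatives of each order are $O(1)$ when $Q$ is rescaled to the unit cube. The affine functions $T,T'$ have slopes $O(1)$, and $|T-T'|\le a\le C$ on $Q$.

**Lemma 3.2.** *For $0<q\le1$, a sliver obeys*
$$\|\alpha(g)\|_{\ell_q}^q\le C_q\,|Q|^{q-1}a^{q/2}. \tag{3.1}$$
*The coefficients of a function in $C_0^\infty(D)$, multiplied by the indicator of a half-space, are in $\ell_q$, uniformly in the half-space.*

This is a rescaled form of the sparsity of hyperplane singularities found in [4]. We postpone its proof to the Appendix.

We add up the pieces by the following rule. Let $N_m=2^{cm}$ and $1/q-1/2>r>0$, with $q\le1$. If $f=\sum_{m\ge0}F_m$ in $L_2(D)$ and
$$\|F_m\|\le CN_m^{-r},\qquad\|\alpha(F_m)\|_{\ell_q}\le CN_m^{1/q-1/2-r}, \tag{3.2}$$
then $e_n(f)\le Cn^{-r}$. Indeed, apply (2.2) to the sum of the terms with $N_m>n$, and the inequality $e_n\le n^{1/2-1/q}\|\alpha\|_{\ell_q}$ to the sum of the others.

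### 3.2 Proof of Theorem 3.1

*The exponent $1/(2d)$.* Let $f^a$ be a mollification of $f=1_E$ at scale $a$. The $a$-neighborhood of $\partial E$ has volume $O(a)$, so
$$\|f-f^a\|\le Ca^{1/2},\qquad\|\nabla f^a\|\le Ca^{-1/2}. \tag{3.3}$$
By (2.2), the coefficients with $2^j\ge1/a$ have energy $O(a)$. So do those with $2^j<1/a$ and $|l|>2/a$, by the decay of $\psi$. Only $O(a^{-d})$ coefficients remain.

*The exponent $\beta/(4\nu)$.* By a partition of unity, it suffices to treat $f=w\,1_{\{z<h(y)\}}$. We may assume that $h$ is defined on $\mathbb R^\nu$ and is either $C^\beta$, or concave and Lipschitz. In the second case put $\beta=2$.

Choose $\omega_1\ge0$ in $C_0^\infty(-1,1)$ whose integer translates sum to one. For $v\in2^{-m}\mathbb Z^\nu$, let $\omega_{m,v}(y)=\prod_i\omega_1(2^m(y_i-v_i))$. Given affine functions $T_{m,v}$ with bounded slopes, set
$$f_m=w\sum_v\omega_{m,v}\,1_{\{z<T_{m,v}(y)\}},\qquad a_{m,v}=\sup_{|y-v|_\infty\le2^{1-m}}|h-T_{m,v}|. \tag{3.4}$$
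Only those $v$ in a fixed bounded set matter. We claim that the $T_{m,v}$ can be chosen so that
$$2^{-m\nu}\sum_va_{m,v}\le C2^{-\beta m}. \tag{3.5}$$

For $h\in C^\beta$, take the tangent plane at $v$. For concave $h$, let $\mathcal Ah(y)$ be the mean of $h$ over $y+2^{-m}[-6,6]^\nu$, so that $h-\mathcal Ah\ge0$. Pick $y_v\in v+2^{-m}[0,1]^\nu$ at which $h-\mathcal Ah$ is at most its mean over this cell, and let $T_{m,v}$ support $h$ at $y_v$. The function $T_{m,v}-h$ is nonnegative and convex. Bounding its values by its means over cubes of half-side $3\cdot2^{-m}$ gives $a_{m,v}\le2^\nu(h-\mathcal Ah)(y_v)$. With a fixed smooth cutoff $\zeta\ge0$, the left side of (3.5) is then at most
$$C\int\zeta\,(h-\mathcal Ah)=C\int h\,(\zeta-\mathcal A\zeta)\le C4^{-m}.$$
This proves the claim.

Now (3.5) gives $\|f-f_m\|^2\le C2^{-\beta m}$. Moreover,
$$f_{m+1}-f_m=w\sum_{v,v'}\omega_{m,v}\,\omega_{m+1,v'}\big(1_{\{z<T_{m+1,v'}\}}-1_{\{z<T_{m,v}\}}\big). \tag{3.6}$$
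This is a sum of $O(2^{m\nu})$ slivers with $|Q|=2^{-m\nu}$ and heights $a_{m,v}+a_{m+1,v'}$, in which each $v$ and each $v'$ occurs boundedly often. By (3.1), (3.5) and concavity,
$$\|\alpha(f_{m+1}-f_m)\|_{\ell_q}^q\le C\,2^{m\nu(2-q)}\,2^{-\beta mq/2}.$$
Thus (3.2) holds with $N_m=2^{2m\nu}$ and $r=\beta/(4\nu)$. The initial term $f_0$ is covered by the last sentence of Lemma 3.2. Lemma 2.1 gives the statement about networks. □

## §4. A Limit for All Ridge Functions

**Theorem 4.1.** *Let $E$ be a $C^\beta$ domain, $1\le\beta\le2$. There is $c>0$ such that*
$$\rho_n(1_E)\ge c\,n^{-r_+(\beta)} \tag{4.1}$$
*for infinitely many $n$. If $E$ is convex, or if $\beta=2$, then (4.1) holds for all $n$.*

Thus no Lipschitz domain in the plane has error $o(1/n)$, whatever the activation and the weights. Also, by Theorem 3.1, every domain with $\beta=2$ has exactly the order of the ball.

The proof draws on the link between ridge approximation and quadrature in [12], and on the concentration of ridge functions along lines in frequency, as used in [9]. For the relation between caps of convex sets and Fourier decay, see [2].

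### 4.1 Two tools

The first is a high-pass filter. For even $L\ge2$, put
$$M_L(\lambda)=c_L\int_0^{\lambda/(6L)}s^{L-1}\Big(\frac{\sin s}s\Big)^{2L}ds,$$
normalized so that $M_L(\infty)=1$. This function is even, entire of exponential type $1/3$, and vanishes to order $L$ at zero. Since $1/c_L\ge(\sin1)^{2L}/L$, we have $1-M_L(\lambda)\le(9L/|\lambda|)^L$. Hence
$$0\le1-M_L(\lambda)\le\min(1,9L/|\lambda|),\qquad\lambda\in\mathbb R. \tag{4.2}$$
By the Paley–Wiener–Schwartz theorem, $M_L(|\xi|)|\xi|^{-L}$ is the Fourier transform of a distribution $\Phi_L$ supported in $\frac13\overline D$.

The second is a dimension count. Let $W$ be a finite-dimensional space of continuous functions on $\mathbf S^{d-1}$, or on $\mathbf S^{d-1}\times\mathbf S^1$, which is invariant under rotations of each factor. For a finite set $X$, let $(P_i)$ be an orthonormal basis, for the uniform probability, of the subspace vanishing on $X$. Put $p=(\dim W)^{-1}\sum_i|P_i|^2$. The corresponding sum for an orthonormal basis of all of $W$ is identically one, by invariance. Therefore
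$$0\le p\le1,\qquad p=0\text{ on }X,\qquad\int(1-p)\le\frac{\#X}{\dim W}. \tag{4.3}$$

### 4.2 From caps to lower bounds

**Lemma 4.2.** *Let $f\in L_2(D)$ be real, and let $U\subset\mathbf S^{d-1}$ have measure $\theta>0$. If $\Lambda\ge C(n/\theta)^{1/\nu}$, then*
$$\rho_n(f)^2\ge c\,\theta\,\Lambda^\nu\inf_{u\in U}\int_{|\lambda|>\Lambda}|\hat f(\lambda u)|^2d\lambda .$$

**Proof:** Let $g$ be a sum of ridge functions with directions $X=\{u_1,\dots,u_n\}$, and put $e=(f-g)1_{2D}$. Choose an even $L\le\Lambda/18$ for which the space $W$ of homogeneous polynomials of degree $L$ has dimension at least $2n/\theta$. By (4.3), $\int_Up\ge\theta/2$.

Each $P_i(\partial)$ annihilates $g$ in $2D$. Consequently $P_i(\partial)\Phi_L*f$ and $P_i(\partial)\Phi_L*e$ agree on $\frac53D$, and the first is supported there. Plancherel's identity, summed over $i$, gives
$$\int M_L(|\xi|)^2p(\xi/|\xi|)\,|\hat f|^2\le\int M_L(|\xi|)^2p(\xi/|\xi|)\,|\hat e|^2\le(2\pi)^d\|e\|^2 .$$
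Since $M_L\ge1/2$ for $|\xi|\ge\Lambda$, polar coordinates finish the proof. □

Let $H(u)=\sup_{x\in E}u\cdot x$, and let $V_u(\epsilon)$ be the volume of the cap $\{x\in E:u\cdot x>H(u)-\epsilon\}$.

**Lemma 4.3.** *Suppose that*
$$V_u(s\epsilon)\le As^AV_u(\epsilon)\quad\text{for all }s\ge1. \tag{4.4}$$
*Then, for some $c>0$ depending only on $A$,*
$$\int_{|\lambda|>c/\epsilon}|\hat1_E(\lambda u)|^2d\lambda\ge c\,V_u(\epsilon)^2/\epsilon .$$

**Proof:** The function $F(t)=R1_E(u,H(u)-t)$ is nonnegative and vanishes for $t<0$. Fix an integer $B>A$. Choose $\varphi_0\in C_0^\infty(\mathbb R)$ which is nonnegative on $[0,\infty)$ and at least one on $[0,1]$. Adjust it on the negative axis so that its moments of order less than $B$ vanish.

Let $\kappa$ be a real Schwartz function with $\hat\kappa=1$ on $[-1,1]$, and let $\kappa_\delta(t)=\delta\kappa(\delta t)$, $\delta\le1$. Taylor's formula gives
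$$|\varphi_0*\kappa_\delta(t)|\le C\delta^{B+1}(1+\delta|t|)^{-B}\le C\delta(1+|t|)^{-B}.$$
Put $\varphi=\varphi_0-\varphi_0*\kappa_\delta$. By (4.4),
$$\int F(t)\varphi(t/\epsilon)\,dt\ge(1-C\delta)V_u(\epsilon).$$
Fix $\delta$ so that $C\delta\le1/2$. Since $\hat\varphi$ vanishes on $[-\delta,\delta]$, Plancherel and Cauchy–Schwarz give the result. □

### 4.3 Proof of Theorem 4.1

Put $\gamma=1+\nu/\beta$. Uniformly in $u$,
$$V_u(\epsilon)\ge c\epsilon^\gamma,\qquad0<\epsilon\le1. \tag{4.5}$$
To see this, let $x_u\in\overline E$ maximize $u\cdot x$. If $\beta=1$, then $E$ occupies a fixed fraction of each small ball about $x_u$. If $\beta>1$, then $u$ is the outer normal at $x_u$, and $E$ contains $\{x_u+y-zu:y\perp u,\ C|y|^\beta<z<c\}$.

Suppose that (4.4) holds at a small scale $\epsilon$ on a set of directions of measure at least $\theta$. The two lemmas then give, for $n\le c\epsilon^{-\nu}$,
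$$\rho_n(1_E)\ge c\,\epsilon^{\gamma-d/2}=c\,\epsilon^{\nu r_+(\beta)}.$$
It remains to find such scales with fixed $A$ and $\theta$.

If $E$ is convex, a homothety centered at $x_u$ shows that $V_u(s\epsilon)\le s^dV_u(\epsilon)$. Every scale works.

If $\beta=2$, we use Alexandrov's theorem that the convex function $H$ has a second-order expansion almost everywhere. For almost every $u$, then, $H(u+v)\le H(u)+v\cdot x_u+C_u|v|^2$ for small $v$. A point $x$ of the cap of depth $\epsilon$ satisfies $v\cdot(x-x_u)\le\epsilon+C_u|v|^2$, and so lies within $C_u'\sqrt\epsilon$ of $x_u$. Hence $V_u(\epsilon)\le C_u''\epsilon^{(d+1)/2}$ for all $\epsilon$. The constant is bounded on a set of positive measure, and $\gamma=(d+1)/2$ in (4.5). Again every scale works.

In general, put $b_j=\log_2V_u(2^{-j})+4\gamma j$. Call $j$ a record for $u$ if $b_j\ge b_i$ for $0\le i\le j$. At a record, (4.4) holds with $\epsilon=2^{-j}$ and a fixed $A$; for $s\epsilon>1$, use $|E|\le CV_u(1)$. The increments of $b_j$ are at most $4\gamma$, while $b_J-b_0\ge3\gamma J-C$ by (4.5). Thus every $u$ has at least $3J/4-C$ records up to $J$. By Fubini's theorem, infinitely many $j$ are records for a set of directions of measure at least $1/2$. □

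## §5. The Best Shapes

**Theorem 5.1.** *For $1\le\beta<2$ there is a convex $C^\beta$ domain $E$ with*
$$e_n(1_E)\asymp\rho_n(1_E)\asymp n^{-r_+(\beta)}.$$
*For $\beta=1$ it is a cross-polytope. The same order holds for $d_n(1_E,\sigma)$ when $r_+(\beta)<1$, that is, unless $(d,\beta)=(2,1)$.*

**Proof:** We round off a cross-polytope, placing the curvature on Cantor sets. Let $\Gamma\subset[-\frac1{4d},\frac1{4d}]$ be a symmetric two-piece Cantor set of dimension $\beta-1$, with its natural probability measure $\pi$. For $\beta=1$, take $\Gamma=\{0\}$. Put
$$\varphi(t)=\int|t-s|\,d\pi(s),\qquad E=\Big\{x:\sum_{i=1}^d\varphi(x_i)<\tfrac12\Big\}.$$
The function $\varphi$ is convex, of class $C^\beta$, and affine on each component of $\mathbb R\setminus\Gamma$. Also $\varphi(t)\ge|t|$, with equality for $|t|\ge1/(4d)$. At each boundary point some $|x_i|$ exceeds $1/(4d)$. So, after permuting and reflecting coordinates, $E$ is locally the region below
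$$h(y)=\tfrac12-\sum_{i=1}^\nu\varphi(y_i).$$
By Theorem 4.1 and Lemma 2.1, we need only bound $e_n$ from above. Use (3.4), with $T_{m,v}$ formed from supporting lines of $\varphi$ at the $v_i$. We shall merge the slivers in (3.6) along their flat directions.

Choose smooth functions $\chi_j$, equal to one within $2^{-j}$ of $\Gamma$ and zero beyond distance $2^{1-j}$, with $\chi_j^{(i)}=O(2^{ij})$. On $[-1,1]$ we have a partition of unity consisting of
$$(\chi_j-\chi_{j+1})(t)\,\omega_1(2^{j+3}t-l)\quad(\text{type }j,\ 0\le j<m),\qquad\chi_m(t)\,\omega_1(2^mt-l)\quad(\text{type }m),$$
where $l\in\mathbb Z$. There are $O(2^{(\beta-1)j})$ nonzero functions of type $j$.

Multiply (3.6) by a product of these functions, one in each variable, of types $\mathbf j=(j_1,\dots,j_\nu)$. If $j_i<m$, the $i$th factor lives in one component of $\mathbb R\setminus\Gamma$, at distance at least $2^{-m}$ from $\Gamma$. All the relevant $v_i,v_i'$ then give the same supporting line, and we can sum over these indices. If $j_i=m$, only $O(1)$ values of $v_i,v_i'$ occur, and their lines differ by $O(2^{-\beta m})$ on the interval concerned. The product is therefore a sum of $O(1)$ slivers with sides comparable to $2^{-j_i}$ and height $C2^{-\beta m}$.

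Let $F_{m,\mathbf j}$ be the sum of all products of type $\mathbf j$, and put $K=\sum j_i$. There are $O(2^{(\beta-1)K})$ products, with bounded overlap. Using (3.1),
$$\|F_{m,\mathbf j}\|\le C2^{(\beta-2)K/2}\,2^{-\beta m/2},\qquad\|\alpha(F_{m,\mathbf j})\|_{\ell_q}^q\le C2^{(\beta-q)K}\,2^{-\beta mq/2}.$$
Let $F_K$ be the sum of the $F_{m,\mathbf j}$ with $\sum j_i=K$ and $m\ge\max j_i$. Necessarily $m\ge K/\nu$, and for each $m$ there are $O((1+m-K/\nu)^\nu)$ choices of $\mathbf j$. Both bounds can thus be summed, with $m$ replaced by $K/\nu$. This gives (3.2) for $F_K$, with $N_K=2^{\beta K}$ and $r=r_+(\beta)$. Absolute convergence in $L_2$ justifies the regrouping. □

## §6. The Worst Shapes

Fix a smooth domain $E_0$ which meets the cylinder $\{|y|<\frac12,\ |z|<\frac12\}$ in its lower half. Let $\mathcal E^\beta$ be the family of domains $E_h$ obtained by replacing that half with $\{z<h(y)\}$, where $h$ is supported in $|y|\le\frac14$ and $\|h\|_{C^\beta}\le\frac18$. Theorem 3.1 holds uniformly on $\mathcal E^\beta$.

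**Theorem 6.1.** *Let $1<\beta\le2$ and $k\ge0$. For all $n\ge2$,*
$$\sup_{E\in\mathcal E^\beta}d_n(1_E,\sigma_k)\ge\begin{cases}c\,n^{-r_-(\beta)},&\beta\ne\beta_c,\\ c\,(n\log^4n)^{-1/(2d)},&\beta=\beta_c.\end{cases}$$
*If $\beta\ge\beta_c$, a single domain obeys this bound for infinitely many $n$.*

For $\beta=2$ this follows from Theorem 4.1, so assume $\beta<2$.

The upper bound assigned separate ridgelets to each sliver. To make this unavoidable, we need a boundary for which a typical near-tangent hyperplane is near-tangent in only a few places. We use roughness at every scale to spread out the critical values of the height functions, in the spirit of Whitney's example [18].

### 6.1 A random boundary

Put $\beta_*=\max(\beta,\beta_c)$, so that $r_-(\beta)=\beta_*/(4\nu)$. Fix a large integer $m$ and set
$$b=2^{-m},\qquad a=b^{\beta_*},\qquad a_i=\vartheta_i2^{-\beta_*i}.$$
Here $\vartheta_i=1+\min(i,m-i)$ if $\beta<\beta_c$ and $0\le i\le m$, and $\vartheta_i=1$ otherwise. Define
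$$S=\sum_{i=0}^{m+2}(a/a_i)^d\,2^{2\nu(m-i)}=\sum_{i=0}^{m+2}\vartheta_i^{-d}\,2^{-d(\beta_*-\beta_c)(m-i)}. \tag{6.1}$$
Then $S\asymp1$ if $\beta\neq\beta_c$, and $S\asymp m$ if $\beta=\beta_c$.

Let $\omega\in C_0^\infty((-2,2)^\nu)$ equal one on $[-1,1]^\nu$. Let $\zeta\in C_0^\infty(\{|y|<\frac14\})$ equal one for $|y|\le\frac18$. Take independent random affine functions $P_{i,l}$ whose coefficient vectors are uniform on $[-1,1]^d$, and put
$$h(y)=c_0\,\zeta(y)\sum_{i\ge0}a_i\sum_{l\in\mathbb Z^\nu}(\omega P_{i,l})(2^iy-l).$$
Since $a_i\le C2^{-\beta i}$ and $1<\beta<2$, a small $c_0$ ensures that $E_h\in\mathcal E^\beta$ for every outcome. If $T_v$ is the tangent plane at $v$, Taylor's formula gives, for $|y-v|\le\eta b$ and $\eta\le1$,
$$|h(y)-T_v(y)|\le C\sum_{i\le m}a_i(2^i\eta b)^2+C\sum_{i>m}a_i2^i\eta b\le C\eta a. \tag{6.2}$$

### 6.2 Counting tangencies

Let $Y=b\mathbb Z^\nu\cap\{|y|\le\frac1{10}\}$. For $u=(u',u_d)$ and a large fixed integer $A>d$, put
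$$\gamma_v(u,t)=\Big(1+\frac ba\,|u'+u_d\nabla h(v)|+\frac1a\,|t-u'\cdot v-u_dh(v)|\Big)^{-A},\qquad Z=\sum_{v\in Y}\gamma_v .$$
Thus $Z(u,t)$ is a weighted count of the grid points at which the hyperplane $u\cdot x=t$ is nearly tangent.

**Lemma 6.2.** *With probability at least $1/2$,*
$$\int_{\mathbf S^{d-1}}\int_{-1}^1Z^3\,dt\,du\le C\,a^db^{-2\nu}S^2. \tag{6.3}$$

**Proof:** By Markov's inequality, it suffices to bound $\mathbb E\,Z(u,t)^3$ for each $(u,t)$. If $|u_d|<1/2$, then $|u'+u_d\nabla h|\ge1/3$. So $Z\le Cb^{-\nu}(a/b)^A\le Ca^d$ when $A$ is large, which is enough.

Suppose $|u_d|\ge1/2$. We use a conditioning argument of the type known as local nondeterminism [1]. As a function of $(h(v),\nabla h(v))\in\mathbb R^d$, the weight $\gamma_v$ has integral at most $Ca^db^{-\nu}$. Given $i$, let $l$ be a lattice point nearest to $2^iv$, and condition on all the random variables except $P_{i,l}$. The vector $(h(v),\nabla h(v))$ is then an affine image of the coefficients of $P_{i,l}$, with Jacobian $(c_0a_i)^d2^{i\nu}$. Hence the conditional mean of $\gamma_v$ is at most
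$$C\,(a/a_i)^d\,2^{\nu(m-i)}. \tag{6.4}$$
Taking $i=0$ gives $\mathbb E\,Z\le Ca^db^{-2\nu}$.

Now let $\Pi$ be a product of one or two weights, at given points of $Y$. Suppose that $v$ is at $\ell_\infty$ distance $\rho>0$ from this set of points. Choose $i$ with $2^{-i}\le\rho/4<2^{1-i}$, so that $i\le m+2$. The term containing $P_{i,l}$ vanishes near the given points, so $\Pi$ does not depend on $P_{i,l}$. Thus $\mathbb E(\Pi\gamma_v)$ is at most (6.4) times $\mathbb E\,\Pi$.

Each $i$ arises from $O(2^{\nu(m-i)})$ points $v$. The at most two points with $\rho=0$ have $\gamma_v\le1$. Summing, $\mathbb E(\Pi Z)\le CS\,\mathbb E\,\Pi$. Two applications give $\mathbb E\,Z^3\le CS^2\,\mathbb E\,Z$. □

Fix an outcome satisfying (6.3), and let $f=1_{E_h}$.

### 6.3 A test function

Put $s_0=k+1+\nu/2$ and $J=A+k+2$. Choose $\chi\in C_0^\infty(-1,1)$ with $\chi^{(J-1)}=1$ near zero. Choose a nonzero smooth $\omega_0\ge0$ supported in $|y|\le\eta$, with $\eta$ small. Set
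$$\tau(y,z)=\sum_{v\in Y}\omega_0\Big(\frac{y-v}b\Big)\,\chi^{(J)}\Big(\frac{z-T_v(y)}a\Big).$$
Integrating first in $z$ and using (6.2), we get
$$\langle f,\tau\rangle\ge ca. \tag{6.5}$$
The terms have disjoint supports of total volume $O(a)$, and each derivative costs at most $C/a$. Also $\tau=(a\partial_z)^J\tilde\tau$ for a function $\tilde\tau$ with the same properties. It follows that $\|\tau\|_{\dot H^s}\le C_sa^{1/2-s}$ for $s\ge-J$.

The correlations of $\tau$ with neurons are recorded by
$$G(u,t)=\frac1{k!}\int\tau(x)\,(t-u\cdot x)_+^k\,dx .$$
We have $\partial_t^{k+1}G=R\tau$. Since $\tau$ annihilates polynomials of degree $k$, $G$ vanishes for $|t|\ge1$. The Radon–Plancherel identity
$$\|\varphi\|_{\dot H^s}=c\,\big\|\,|\partial_t|^{s+\nu/2}R\varphi\,\big\| \tag{6.6}$$
shows that
$$\big\|\,|\partial_t|^sG\,\big\|\le C_s\,a^{1/2+s_0-s},\qquad s\ge-1. \tag{6.7}$$

We also have the pointwise bound
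$$|G|\le C\,a^{k+1}b^\nu Z. \tag{6.8}$$
Indeed, after a change of variables, the $v$th term of $k!\,G$ is $a^{k+1}b^\nu I$, where
$$I=\int\omega_0(y)\chi^{(J)}(z)\,(s-\xi\cdot y-u_dz)_+^k\,dy\,dz,$$
with $\xi=(b/a)(u'+u_d\nabla h(v))$ and $s=(t-u'\cdot v-u_dh(v))/a$. By the vanishing moments, $I=0$ unless $|s|\le1+|\xi|$. In particular $I$ is bounded for $|\xi|\le1$. For $|\xi|>1$, the operator $\partial_z$ acts on the last factor as $u_d|\xi|^{-2}\,\xi\cdot\nabla_y$. Moving all $J$ derivatives onto $\omega_0$ gives $|I|\le C|\xi|^{k-J}$. Hence $|I|\le C\gamma_v$, which proves (6.8).

### 6.4 Removing the neurons

Let $g$ be any network with $n$ neurons and activation $\sigma_k$. Up to a constant, it is a linear combination of functions $(t_i-u_i\cdot x)_+^k$ with $|u_i|=1$. Its coefficients are unrestricted, so we must modify $\tau$ to be exactly orthogonal to them.

Fix a small $\epsilon\in(0,1)$. For $m$ large, let $L>k$ be a multiple of 4 with $\epsilon/(2a)\le L\le\epsilon/a$. Let $W$ be spanned by the products of polynomials in $u$ and trigonometric polynomials in $\phi$, both of degree at most $L/4$. Then $\dim W\ge cL^d$. Apply (4.3) to the at most $4n$ points $(u,\phi)$ with $(u,3\cos\phi)=\pm(u_i,t_i)$.

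The resulting $p$ is invariant under $\phi\mapsto-\phi$ and under $(u,\phi)\mapsto(-u,\pi-\phi)$. It is therefore an even polynomial in $(u,t)$, $t=3\cos\phi$, of total degree at most $L$. On $|t|\le3$ it satisfies
$$0\le p\le1,\qquad p(u_i,t_i)=0,\qquad\iint(1-p)\,dt\,du\le CnL^{-d}. \tag{6.9}$$
Bernstein's inequality gives $|\partial_t^ip|\le C_iL^i$ for $|t|\le2$.

Put $\tau_0=\Phi_L*\tau$, a smooth function supported in $\frac43\overline D$, and let
$$G_1=M_L(|\partial_t|)G=\partial_t^{L-k-1}R\tau_0 .$$
We use Helgason's range and support theorems [10, Chapter I]. Suppose that a smooth even function on $\mathbf S^{d-1}\times\mathbb R$ vanishes for $|t|\ge\rho$, and that for every $l$ its $l$th moment in $t$ is the restriction of a homogeneous polynomial of degree $l$ in $u$. Then it is the Radon transform of a smooth function supported in $\rho\overline D$.

The function $\partial_t^{k+1}(pG_1)$ meets these conditions with $\rho=4/3$. It is even because $L$ is even. After integration by parts, a monomial $u^\iota t^i$ of $p$ contributes to the $l$th moment either zero or a multiple of
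$$u^\iota\int t^{\,l+i-L}R\tau_0(u,t)\,dt .$$
This is homogeneous of degree $l+|\iota|+i-L$, which is at most $l$ and has the parity of $l$. Multiplication by a power of $|u|^2$ raises the degree to $l$.

Thus there is a smooth $\tau'$, supported in $\frac43\overline D$, with $R\tau'=\partial_t^{k+1}(pG_1)$. It has mean zero, and
$$\langle\tau',(t_i-u_i\cdot x)_+^k\rangle=k!\,(pG_1)(u_i,t_i)=0 .$$
Here we use (6.9) if $|t_i|\le3$, and the support of $G_1$ otherwise. Hence $\langle g,\tau'\rangle=0$.

### 6.5 Proof of Theorem 6.1

We show that $\tau'$ is close to $\tau$. Let
$$G_2=G-pG_1=(1-p)G+p\,(G-G_1).$$
By (4.2) and (6.7),
$$\|G-G_1\|\le9L\,\big\|\,|\partial_t|^{-1}G\,\big\|\le C\epsilon\,a^{1/2+s_0}.$$
By Hölder's inequality, (6.9), (6.8) and (6.3),
$$\|(1-p)G\|\le C(nL^{-d})^{1/6}\,a^{k+1}b^\nu\,(a^db^{-2\nu}S^2)^{1/3}\le C\epsilon^{-d/6}(nb^{2\nu}S^4)^{1/6}\,a^{1/2+s_0}.$$
Assume that
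$$nb^{2\nu}S^4\le\epsilon^{d+6}. \tag{6.10}$$
Then $\|G_2\|\le C\epsilon a^{1/2+s_0}$. The number $2s_0$ is an integer, and Leibniz' rule, (6.7) and $L\le1/a$ give $\|\partial_t^{2s_0}G_2\|\le Ca^{1/2-s_0}$. These constants do not depend on $\epsilon$. Since $R(\tau-\tau')=\partial_t^{k+1}G_2$, interpolation and (6.6) yield
$$\|\tau-\tau'\|\le C\epsilon^{1/2}a^{1/2},\qquad\|\tau-\tau'\|_{\dot H^{-1}}\le C\epsilon^{1/2}a^{3/2}.$$
Splitting $f=(f-f^a)+f^a$ and using (3.3), we find $|\langle f,\tau-\tau'\rangle|\le C\epsilon^{1/2}a$.

Fix $\epsilon$ so small that this is at most half the bound in (6.5). Then
$$\|f-g\|_{L_2(2D)}\ge\frac{\langle f,\tau'\rangle}{\|\tau'\|}\ge c\,a^{1/2}.$$
Given a large $n$, choose the least $m$ satisfying (6.10). Then $a^{1/2}\ge c(nS^4)^{-r_-(\beta)}$, and (6.1) gives the stated bounds. Small $n$ follow by monotonicity.

When $\beta\ge\beta_c$, the random function $h$ does not depend on $m$. Since (6.3) has probability at least $1/2$ for each large $m$, it holds for infinitely many $m$ with probability at least $1/2$. This gives a single domain. □

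### 6.6 Proof of Theorem 1.1

Theorems 3.1 and 4.1, with Lemma 2.1, confine the exponents to the stated intervals. The ball has exponent $1/(2\nu)$.

A $C^{\beta'}$ domain with $\beta'\ge\beta$ is a $C^\beta$ domain. As $\beta'$ ranges over $[\beta,2)$, Theorem 5.1 supplies every exponent in $(1/(2\nu),r_+(\beta)]$. As $\beta'$ ranges over $[\max(\beta,\beta_c),2)$, Theorems 3.1 and 6.1, with Lemma 2.1, supply every exponent in $[r_-(\beta),1/(2\nu))$.

The domains of Theorem 5.1 are convex, and $r_+(1)=d/(2\nu)$. This gives the second interval. For networks in the case $(d,\beta')=(2,1)$, apply (2.4) with every $r<1$. □

## §7. Discussion

### 7.1 The role of smoothness

Smoothness of the boundary has two opposite effects. It limits the number of essentially different tangent hyperplanes, which improves the worst case. It also forces the extreme caps to be large, which makes the best case worse. At $\beta=2$ the two bounds meet at the rate of the ball.

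The threshold $\beta_c$ comes from a count. At thickness $a$, the slivers call for $a^{-2\nu/\beta}$ ridgelets, whereas only about $a^{-d}$ ridgelets of that thickness are centered on hyperplanes meeting $D$. Below $\beta_c$ the supply is exhausted, and the worst-case rate is that of linear approximation.

### 7.2 What remains open

Theorem 6.1 leaves a logarithmic gap at $\beta=\beta_c$, and it is proved only for the activations $t_+^k$. We do not know whether it holds for the logistic function with unrestricted weights. It cannot hold for arbitrary ridge functions when $\beta<2$. Polynomials of degree $L$ approximate the indicator of a Lipschitz domain within $O(L^{-1/2})$ and are sums of $O(L^\nu)$ ridge functions, so $\rho_n=O(n^{-1/(2\nu)})$.

Theorem 4.1 uses the regularity of $E$ through the size of its caps. We do not know whether some bounded measurable set of positive measure can beat the exponent $d/(2\nu)$.

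## §8. Appendix

### 8.1 Proof of Lemma 2.1

Define $\psi^\sharp$ by $\hat\psi^\sharp(\lambda)=|\lambda|^\nu\hat\psi(\lambda)$. In polar coordinates, the component of $f$ with Fourier transform $\hat\psi(2^{-j}|\xi|)^2\hat f(\xi)$ is
$$c_d\int_{\mathbf S^{d-1}}\int_{\mathbb R}\hat\psi(2^{-j}\lambda)^2\,|\lambda|^\nu\,\hat f(\lambda u)\,e^{i\lambda u\cdot x}\,d\lambda\,du .$$
Since $\hat\psi$ is supported in $(-\pi,\pi)$, the inner integral equals $2\pi\,2^{j\nu}\sum_l\langle f,\psi_{j,u,l}\rangle\psi^\sharp_{j,u,l}(x)$.

Replace the integral in $u$ by the cubature on $U_j$. For $x'\in D$ and complex $x$ with $|x|\le3$, we have $|\lambda u\cdot(x-x')|\le8\cdot2^j$. So $e^{i\lambda u\cdot(x-x')}$ differs from its Taylor polynomial of degree $100\cdot2^j$ by at most $2^{-2^j}$. The cubature errors, together with the low-frequency part of $f$, therefore sum to a function $f_*$ which is holomorphic and bounded by $C\|f\|$ for $|x|<3$. On $2D$,
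$$f=f_*+\sum_Rw_R\,\alpha_R(f)\,\psi_R^\sharp,\qquad|w_R|\le C. \tag{8.1}$$
The first inequality in (2.2) also holds for $\psi^\sharp$. By duality, keeping the $m$ largest $\alpha_R$ in (8.1) causes an error of at most $Ce_m(f)$. After a smooth cutoff, $f_*$ has a rapidly convergent Fourier series, whose terms are ridge functions. This proves (2.3).

For (2.4), put $1/q=s+1/2$, so that $2/3<q<1$. Consider the slabs $|I|^{-1/2}1_I(u\cdot x)$, with $I$ an interval. They are bounded in $L_2(2D)$.

The Haar coefficients of a Schwartz function at level $i\ge0$ are $O(2^{-3i/2})$, with rapid decay in position, so they belong to $\ell_q$. Thus each $\psi_R^\sharp$ is a combination of slabs with bounded $\ell_q$ norm. Similarly, a sinusoid of frequency $\xi$ is such a combination on $2D$, with norm $O(1+|\xi|)$. The $m$ largest $\alpha_R$ have $\ell_q$ norm at most $CBm^{s-r}$. The truncated series, including $f_*$, is therefore a combination of slabs with $\ell_q$ norm at most $CBm^{s-r}$.

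We finish with Maurey's argument, as in [7]. Keep the $n$ largest slab terms. The rest have $\ell_1$ norm at most $n^{1-1/q}$ times the $\ell_q$ norm. Sampling $n$ of them independently, with probabilities proportional to the sizes of their coefficients, gains a further factor $n^{-1/2}$ in $L_2$. So $2n$ slabs give error $CBn^{-s}m^{s-r}$.

A slab consists of two Heaviside neurons. Each of these is an $L_2(2D)$ limit of single sigmoidal neurons, and also of combinations of $k+1$ neurons with activation $\sigma_k$. Changing $n$ by a constant factor gives (2.4). □

### 8.2 Proof of Lemma 3.2

Multiply the sliver by $\chi((z-T(y))/a)$, where $\chi\in C_0^\infty$ equals one on $[-1,1]$. This does not change it. We can now treat its two terms separately. Each has the form
$$g(x_0+\mathsf A\tilde x)=\Omega(\tilde x)\,1_{\{\tilde z<0\}},$$
where $\Omega$ lies in a bounded subset of $C_0^\infty(\mathbb R^d)$ and
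$$\|\mathsf A\|\le C,\qquad|\det\mathsf A|=a|Q|,\qquad\mathsf Ae_d=ae_d .$$
For the term with $T'$, this uses that $(T'-T)/a$ is affine and bounded on $Q$. Put $\eta=2^j\mathsf A^{\mathsf T}u$ and $s=2^ju\cdot x_0$. Then
$$\alpha_{j,u,l}(g)=2^{j/2}a|Q|\,I_l,\qquad I_l=\int_{\tilde z<0}\Omega(\tilde x)\,\psi(\eta\cdot\tilde x+s-l)\,d\tilde x .$$
We claim that, uniformly in $s$,
$$\sum_l|I_l|^q\le C\,\Theta(\eta),\qquad\Theta(\eta)=(1+|\eta'|)^{-d}(1+|\eta_d|)^{-q}. \tag{8.2}$$

For any integral of this form with a Schwartz profile, the sum over $l$ is $O(1+|\eta|)$. This settles $|\eta|\le2$. Otherwise we use that $\psi$ has Schwartz primitives $\psi_i$ of every order $i$.

If $|\eta'|\ge|\eta_d|$, then $N$ integrations by parts in $\tilde y$ give the bound $C|\eta|^{1-Nq}$. If $|\eta_d|>|\eta'|$, integrate by parts $N$ times in $\tilde z$. The remainder again contributes $C|\eta|^{1-Nq}$. The boundary terms are
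$$\pm\,\eta_d^{-i}\int\partial_{\tilde z}^{i-1}\Omega(\tilde y,0)\,\psi_i(\eta'\cdot\tilde y+s-l)\,d\tilde y,\qquad1\le i\le N.$$
After integration by parts in $\tilde y$, each contributes at most $C|\eta_d|^{-q}(1+|\eta'|)^{1-Nq}$. A large $N$ proves (8.2).

The function $(1+|\xi|)^{q/2-1}\Theta(\mathsf A^{\mathsf T}\xi)$ changes by a bounded factor under unit translations and under dilations by factors in $[1/2,2]$. By (2.1), and since $\eta_d=a\xi_d$ when $\eta=\mathsf A^{\mathsf T}\xi$,
$$\begin{aligned}\|\alpha(g)\|_{\ell_q}^q&\le C(a|Q|)^q\int(1+|\xi|)^{q/2-1}\,\Theta(\mathsf A^{\mathsf T}\xi)\,d\mu(\xi)\\&\le C(a|Q|)^q\int|\xi_d|^{q/2-1}\,\Theta(\mathsf A^{\mathsf T}\xi)\,d\xi\\&=C\,|Q|^{q-1}a^{q/2}\int|\eta_d|^{q/2-1}\,\Theta(\eta)\,d\eta .\end{aligned}$$
The last integral is finite, which proves (3.1). The argument is valid in any orthonormal coordinates. With $\mathsf A$ the identity, it gives the last sentence of the lemma. □
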